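\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Comparisons of Statistical Distances for Convex Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that isotropic $s$-concave probability measures on $\R^n$, $-\frac12<s<0$, satisfy $d_{TV}\le C(1+2s)^{-1/4}\sqrt{n\,d_{BL}}$. Whenever this bound is below one, it is optimal up to a universal factor, simultaneously in $n$, $s$ and the distance. It removes a factor superexponential in the dimension from a theorem of Marsiglietti and Pandey, and it remains true when one of the two measures is only assumed to have a quasi-concave density. For isotropic $s$-concave measures we also find the optimal exponents in the comparisons involving Wasserstein distances of order less than $1/|s|$. Finally, we bound the relative entropy with respect to the Gaussian measure linearly by the total variation distance, with a dimension-free constant if that distance stays away from its maximal value.
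\end{abstract}

\section{Introduction}

Convexity often turns a one-sided inequality into a two-sided one. Reverse H\"older inequalities \cite{KPB}, \cite{Bor74} are early instances, and the solution of Bourgain's slicing problem by Klartag and Lehec \cite{KL} is a recent one. Meckes and Meckes \cite{MM} found the same phenomenon for distances between isotropic log-concave distributions (see also \cite{CG} for refinements). Marsiglietti and Pandey \cite{MP} carried their comparisons over to $s$-concave measures with $s<0$. This family allows polynomial tails, and contains the multivariate Student and Pareto laws. The purpose of this article is to determine the correct form of these comparisons.

Let $\mu,\nu$ be probability measures on $\R^n$. Their total variation and bounded Lipschitz distances are
$$ d_{TV}(\mu,\nu)=2\sup_A|\mu(A)-\nu(A)|,\qquad d_{BL}(\mu,\nu)=\sup_{\|g\|_{BL}\le1}\int g\,d(\mu-\nu), $$
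where $\|g\|_{BL}$ is the larger of $\|g\|_\infty$ and the Lipschitz constant of $g$. For $p\ge1$, the Wasserstein distance $W_p(\mu,\nu)$ is the least value of $\E[|X-Y|^p]^{1/p}$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. For $\mu\ll\nu$, the relative entropy is $D(\mu\|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$. One always has
$$ d_{BL}\le\min\{d_{TV},W_1\},\qquad W_p\le W_q\quad(p\le q),\qquad d_{TV}^2\le 2D, $$
and none of these inequalities has a converse in general.

For isotropic $s$-concave $\mu$ and $\nu$, with $s\in(-\frac12,0)$, it was shown in \cite[Theorem 3.2]{MP} that
\begin{equation}\label{old}
d_{TV}(\mu,\nu)\le C^{1+n|s|}\,\frac{(1+n|s|)^{2(1+n|s|)}}{\sqrt{1+2s}}\,\sqrt{n\,d_{BL}(\mu,\nu)}.
\end{equation}
This matches the log-concave bound $C\sqrt{n\,d_{BL}}$ of \cite{MM} only when $|s|=O(1/n)$. For fixed $s$, the constant grows faster than $n^{2|s|n}$. We know of no later improvement for $s<0$. Our main result (Theorems \ref{tv-bl} and \ref{tv-sharp}) is that for all $n\ge1$, $s\in(-\frac12,0)$ and $\delta>0$,
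\begin{equation}\label{new}
\sup\big\{d_{TV}(\mu,\nu):d_{BL}(\mu,\nu)\le\delta\big\}\asymp\min\Big\{1,\frac{\sqrt{n\delta}}{(1+2s)^{1/4}}\Big\}.
\end{equation}
Here the supremum runs over isotropic $s$-concave pairs, and $\asymp$ hides universal constants. Thus heavy tails cost nothing in terms of the dimension. For the upper bound, $\nu$ only needs to have a quasi-concave density. Moreover, if $(1+2s)^{-1/2}$ is replaced by the maximum of the one-dimensional marginal densities of $\mu$, and the term $d_{BL}$ is added, the upper bound holds for every convex measure $\mu$ with a density, with no moment assumption.

We also sharpen three other comparisons of \cite{MP}, for isotropic $s$-concave measures with $s\in(-\frac12,0)$.
\begin{itemize}
\item In the bound on $W_1$ by $d_{BL}$, the exponent $\frac1{1+4|s|}$ is raised to $1-|s|$. In the bound on $W_q$ by $W_p$, we reach the exponent $\frac{p(1-q|s|)}{q(1-p|s|)}$ for all $1\le p<q<1/|s|$. For fixed $s,p,q$, these exponents and the accompanying powers of $n$ are optimal (Theorem \ref{wass} and Proposition \ref{wass-sharp}).
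\item Let $\gamma_n$ be the standard Gaussian measure. The bound on $D(\mu\|\gamma_n)$ in \cite[Theorem 3.8]{MP} involves a power of $d_{TV}(\mu,\gamma_n)$ which is less than $1$ and tends to $0$ as $s\to-\frac12$. The authors ask whether this degeneration can be avoided. We show that the power $1$ is valid in the whole range (Theorem \ref{ent-iso}). If $d_{TV}(\mu,\gamma_n)\le2-\delta$, the constant is $C_\delta/(1+2s)$ in every dimension, even without isotropy (Theorem \ref{ent}).
\end{itemize}

Section 2 develops the required properties of convex measures, chiefly a perimeter estimate for their densities. The comparisons and the matching examples are in Section 3. The letters $c,C$ denote positive universal constants that may change from line to line, and a subscript indicates dependence on a parameter.

\section{Preliminaries on convex measures}

\subsection{Definition and classical tools}

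Let $s\in[-\infty,0)$. Throughout we write $r=1/|s|$. A probability measure $\mu$ on $\R^n$ is $s$-concave if
$$ \mu((1-\lambda)A+\lambda B)\ge\big((1-\lambda)\mu(A)^s+\lambda\mu(B)^s\big)^{1/s} $$
for $\lambda\in(0,1)$ and compact sets $A,B$ of positive measure. For $s=-\infty$ the right-hand side is $\min\{\mu(A),\mu(B)\}$, and $\mu$ is called convex. These classes grow as $s$ decreases, contain the log-concave measures, and are stable under affine maps. A measure is isotropic if it has mean zero and identity covariance.

By Borell's theorem \cite{Bor74}, \cite{Bor75}, a measure not carried by a hyperplane is $s$-concave exactly when it has a density
\begin{equation}\label{borell}
f=V^{-(n+r)},\qquad V\colon\R^n\to(0,+\infty]\ \text{convex}.
\end{equation}
We take $V$ lower semicontinuous. Integrability forces $V(x)\ge a(1+|x|)$ for some $a>0$ (see \cite{Bob07}). When an upper bound depends on $s\in(-\frac12,0)$ only through $1+2s$, we may replace $s$ by $\min\{s,-\frac13\}$ and assume that $r\in(2,3]$. In that case $r-2\asymp1+2s$.

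We use the following moment inequality \cite{KPB}: if $\psi$ is log-concave and integrable on $(0,\infty)$, then
\begin{equation}\label{kpb}
\int_0^\infty\psi(t)\,dt\int_0^\infty t^2\psi(t)\,dt\le2\Big(\int_0^\infty t\psi(t)\,dt\Big)^2.
\end{equation}
Our examples come from the next construction.

\begin{lemma}\label{ratio}
Let $r>0$, and let $Z$ have a log-concave density $w$ on $\R^n$. Let $S$ be independent of $Z$, with density $t^{r-1}\psi(t)$ on $(0,\infty)$, where $\psi$ is log-concave and integrable. Then $Z/S$ is $(-1/r)$-concave.
\end{lemma}

\begin{proof}
A theorem of Ball \cite{Ball} (see \cite{CFPP} for a version without symmetry) states that if $F$ is log-concave and integrable and $\beta\ge1$, then $z\mapsto(\int_0^\infty t^{\beta-1}F(tz)\,dt)^{-1/\beta}$ is convex. The density of $Z/S$ at $x$ is $\int_0^\infty t^{n+r-1}w(tx)\psi(t)\,dt$. Take $F(y,t)=w(y)\psi(t)1_{\{t>0\}}$, $z=(x,1)$ and $\beta=n+r$, and use \eqref{borell}.
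\end{proof}

The two results below are needed only for relative entropy. They are the localization lemma and the slicing theorem.

\begin{lemma}[\cite{LS}]\label{local}
Let $F_1,F_2$ be continuous integrable functions on $\R^n$ with positive integrals. Then there are $x_0,x_1\in\R^n$ and an affine function $\ell\colon(0,1)\to(0,\infty)$ such that, with $x_t=(1-t)x_0+tx_1$,
$$ \int_0^1F_i(x_t)\,\ell(t)^{n-1}\,dt>0,\qquad i=1,2. $$
\end{lemma}

\begin{lemma}[\cite{KL}]\label{slicing}
A log-concave probability density on $\R^d$ with covariance matrix $\Sigma$ is bounded by $C^d(\det\Sigma)^{-1/2}$.
\end{lemma}

\subsection{Concentration inequalities}

The tail bound used in \cite{MP} decays like $u^{-r/2}$. Borell's classical argument \cite{Bor74} doubles the exponent.

\begin{lemma}\label{tail}
Let $s\in(-\frac12,0)$, let $X$ be isotropic and $s$-concave in $\R^n$, and set $R=\max\{\sqrt n,r\}$. Then $\P(|X|\ge u)\le(CR/u)^r$ for all $u>0$.
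\end{lemma}

\begin{proof}
By \cite[Corollary 5.4]{AGLL}, $\P(|X|\ge u)\le(CR/u)^{r/2}$ for all $u>0$. Hence $\P(|X|\ge u_0)\le4^{-r}$ for some $u_0\le CR$. Let $u>u_0$ satisfy $\P(|X|\ge u)>0$, and put $\lambda=2u_0/(u+u_0)$. Since
$$ \lambda\{|x|\ge u\}+(1-\lambda)\{|x|\le u_0\}\subset\{|x|\ge u_0\}, $$
we get $4\le\P(|X|\ge u_0)^s\le\lambda\P(|X|\ge u)^s+2$. Therefore $\P(|X|\ge u)\le(u_0/u)^r$. For $u\le u_0$ this bound is trivial.
\end{proof}

\subsection{Maximum of the marginal densities}

If $X\sim\mu$ has a density, let $f_\theta$ be the density of $\langle X,\theta\rangle$, and define
$$ M(\mu)=\sup_{\theta\in S^{n-1}}\|f_\theta\|_\infty. $$
We estimate this quantity through a standard one-dimensional envelope.

\begin{lemma}\label{envelope}
Let $r\in[2,3]$, and let $w\ge0$ be a function on $\R$ with $w^{-1/(r+1)}$ convex and $m=\int w\in(0,\infty)$. Put $B=\|w\|_\infty$. Then there is $b\in\R$ such that
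$$ w(x)\le CB\,(1+B|x-b|/m)^{-r-1},\qquad x\in\R. $$
\end{lemma}

\begin{proof}
By scaling, assume $B=m=1$. Choose $b$ with $w(b)\ge\frac12$. The interval $\{w\ge\frac14\}$ contains $b$ and has length at most $4$. So $Q=w^{-1/(r+1)}$ satisfies
$$ Q(b\pm5)-Q(b)\ge4^{1/(r+1)}-2^{1/(r+1)}\ge c. $$
By convexity, $Q(x)\ge c|x-b|/5$ when $|x-b|\ge5$. Also $Q\ge1$ everywhere.
\end{proof}

\begin{lemma}\label{marginal}
If $\mu$ is isotropic and $s$-concave, $s\in(-\frac12,0)$, then $M(\mu)\le C/\sqrt{1+2s}$.
\end{lemma}

\begin{proof}
Assume $r\in(2,3]$. Lemma \ref{envelope} gives
$$ 1\le\int(x-b)^2f_\theta(x)\,dx\le\frac{C}{(r-2)\|f_\theta\|_\infty^2}. \qedhere $$
\end{proof}

\subsection{Perimeter of the density of convex measures}

A density $f$ is quasi-concave if all the sets $\{f>\lambda\}$ are convex. Its perimeter is then
$$ \Per(f)=\int_0^\infty\Per(\{f>\lambda\})\,d\lambda, $$
where $\Per(K)$ is the surface area of $K$, taken to be $0$ if $K$ has empty interior. For smooth $f$ this equals $\int|\nabla f|$.

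Eldan and Klartag \cite{EK} proved that $\int|\nabla f|\le Cn$ for isotropic log-concave $f$. Eskenazis, Giannopoulos and Tziotziou \cite{EGT} recently gave a proof by first variation. The extension to $s<0$ in \cite[Proposition 2.8]{MP} is the source of the large factor in \eqref{old}. Like \cite{EK} and \cite{MP}, we look for a ball inside a level set of $f$. The difference is that the level is determined by the moments of $1/V$, rather than by $\|f\|_\infty$.

\begin{prop}\label{perimeter}
For every convex probability measure $\mu$ on $\R^n$ with density $f$,
$$ \Per(f)\le64\,n\,M(\mu). $$
\end{prop}

\begin{proof}
Write $f=V^{-n}$, which is \eqref{borell} with $r=0$. Let $X\sim\mu$ and $M=M(\mu)$, which we may assume finite. Set
$$ Z_j=\E[V(X)^{-j}]=\int V^{-n-j}\,dx\in(0,\infty),\qquad K_t=\{V\le t\},\qquad t_0=\min V. $$

\emph{Step 1: if $K_v$ contains a ball of radius $\rho>0$, then $\rho\Per(f)\le nvZ_1$.}
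For $t>t_0$, the set $K_t$ is a convex body, equal to the closure of $\{V<t\}$. Let $\Phi(t)=\vol(K_t)$. By the Brunn--Minkowski inequality $\Phi^{1/n}$ is concave, so $\Phi$ is locally Lipschitz on $(t_0,\infty)$. Moreover,
$$ \int_{t_0}^\infty\Phi(t)\,nt^{-n-1}dt=1,\qquad\int_{t_0}^\infty\Per(K_t)\,nt^{-n-1}dt=\Per(f). $$
Convexity of $V$ gives $\vol((1-\lambda)K_t+\lambda\rho B_2^n)\le\Phi((1-\lambda)t+\lambda v)$ for $\lambda\in[0,1]$, with equality at $\lambda=0$. Differentiating at $\lambda=0$, we find for almost every $t>t_0$ that
$$ \rho\Per(K_t)-n\Phi(t)\le(v-t)\Phi'(t). $$
Integrate against $nt^{-n-1}dt$. Since $v\ge t_0$,
$$ \rho\Per(f)-n\le n\int_{\{t_0<V<\infty\}}(v-V)V^{-n-1}dx\le n(vZ_1-1). $$

\emph{Step 2: one may take $v=2Z_1/Z_2$ and $\rho=Z_2^3/(8MZ_3^2)$.}
Consider the probability measure $d\sigma=Z_2^{-1}V^{-2}d\mu$. We have $\int V\,d\sigma=Z_1/Z_2$. In particular $\sigma$ has a barycenter $z$, because $V$ grows at least linearly.

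Fix $\theta\in S^{n-1}$, and let $a$ be a median of $\langle x,\theta\rangle$ under $\sigma$. Let $y$ be the barycenter of $\sigma$ conditioned on $\{\langle x,\theta\rangle>a\}$. By Jensen's inequality $V(y)\le2\int V\,d\sigma=v$, so $y\in K_v$. On the other hand,
$$ \langle y-z,\theta\rangle=\int|\langle x,\theta\rangle-a|\,d\sigma=\int_0^\infty\sigma(|\langle x,\theta\rangle-a|>u)\,du. $$
H\"older's inequality with respect to $\mu$ yields
$$ \sigma(|\langle x,\theta\rangle-a|\le u)\le Z_2^{-1}Z_3^{2/3}(2Mu)^{1/3}=\Big(\frac u{4\rho}\Big)^{1/3}. $$
Hence $\langle y-z,\theta\rangle\ge\int_0^{4\rho}\big(1-(\frac u{4\rho})^{1/3}\big)\,du=\rho$. The support function of $K_v-z$ is thus at least $\rho$ on the sphere, which means that $K_v\supset z+\rho B_2^n$.

\emph{Step 3.} The first two steps give
$$ \Per(f)\le16\,nM\Big(\frac{Z_1Z_3}{Z_2^2}\Big)^2. $$
It remains to recall the known reverse H\"older inequality $Z_1Z_3\le2Z_2^2$ (see \cite{FLM} for a general form). The map $(y,t)\mapsto tV(y/t)$ is convex for $t>0$. So $\psi(t)=\int e^{-tV(y/t)}dy$ is log-concave by Pr\'ekopa's theorem. Since $\int_0^\infty t^{j-1}\psi(t)\,dt=\Gamma(n+j)Z_j$, inequality \eqref{kpb} reads $Z_1Z_3\le2\frac{n+1}{n+2}Z_2^2$.
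\end{proof}

\section{Main results and proofs}

We begin with an interpolation lemma. The smoothing argument of \cite{MM}, \cite{MP} needs a gradient bound for both densities. For quasi-concave densities one bound is enough, because surface area is monotone under inclusion of convex sets.

\begin{lemma}\label{one-sided}
Let $\mu,\nu$ be probability measures on $\R^n$ with quasi-concave densities $f,g$, and suppose that $\Per(f)<\infty$. Then
$$ d_{TV}(\mu,\nu)\le d_{BL}(\mu,\nu)+4\sqrt{\Per(f)\,d_{BL}(\mu,\nu)}. $$
\end{lemma}

\begin{proof}
Let $K,L$ be convex sets of finite volume, and let $u>0$. Each of the sets
\begin{equation}\label{shells}
\{x\in K:\dist(x,K^c)<u\},\qquad\{x\in K\setminus L:\dist(x,L)<u\}
\end{equation}
has volume at most $u\Per(K)$. This is clear if $K$ is a null set. Otherwise, apply the coarea formula to the two distance functions. For either function, the part of a positive level set lying in $K$ is contained in the boundary of a compact convex subset of $\overline K$. Its area is therefore at most $\Per(K)$.

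Assume $\mu\ne\nu$. Set $A=\{g>f\}$ and $A_u=\{x:\dist(x,A)<u\}$. Fix $\lambda>0$, and take $K=\{f>\lambda\}$ and $L=\{g>\lambda\}$. If $x\in A_u\cap(K\setminus L)$, pick $y\in A$ with $|x-y|<u$. Either $y\notin K$, or else $g(y)>f(y)>\lambda$ and $y\in L$. In both cases $x$ belongs to one of the sets \eqref{shells}. Integrating in $\lambda$, we obtain
\begin{equation}\label{near}
\int_{A_u}(f-g)_+\,dx\le2u\Per(f).
\end{equation}
For $t>0$, let
$$ \varphi=\Big(1-\frac{\dist(\cdot,A)}t\Big)_+=\frac1t\int_0^t1_{A_u}\,du. $$
Since $\varphi=1$ on $A$, \eqref{near} gives
$$ \int\varphi\,(g-f)=\int(g-f)_+-\int\varphi\,(f-g)_+\ge\frac12d_{TV}(\mu,\nu)-t\Per(f). $$
As $\|2\varphi-1\|_{BL}\le\max\{1,2/t\}$, it follows that
$$ d_{TV}(\mu,\nu)\le2t\Per(f)+\max\{1,2/t\}\,d_{BL}(\mu,\nu). $$
Choose $t=\sqrt{d_{BL}(\mu,\nu)/\Per(f)}$.
\end{proof}

We can now compare the total variation and bounded Lipschitz distances.

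\begin{theorem}\label{tv-bl}
Let $\mu$ be a convex probability measure on $\R^n$ with a density, and let $\nu$ be any probability measure with a quasi-concave density. Then
$$ d_{TV}(\mu,\nu)\le d_{BL}(\mu,\nu)+32\sqrt{n\,M(\mu)\,d_{BL}(\mu,\nu)}. $$
In particular, if $\mu$ is isotropic and $s$-concave with $s\in(-\frac12,0)$, then
$$ d_{TV}(\mu,\nu)\le\frac{C}{(1+2s)^{1/4}}\sqrt{n\,d_{BL}(\mu,\nu)}. $$
\end{theorem}

\begin{proof}
The first bound is Lemma \ref{one-sided} combined with Proposition \ref{perimeter}. The second follows from Lemma \ref{marginal} and $d_{BL}\le\sqrt{2d_{BL}}$.
\end{proof}

The next theorem completes the proof of \eqref{new}. It compares a multivariate Pareto law with a version of it that is smoothed near the boundary of its support.

\begin{theorem}\label{tv-sharp}
For all $n\ge1$, $s\in(-\frac12,0)$ and $\delta>0$, there are isotropic $s$-concave measures $\mu,\nu$ on $\R^n$ such that
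$$ d_{BL}(\mu,\nu)\le W_1(\mu,\nu)\le\delta,\qquad d_{TV}(\mu,\nu)\ge c\min\Big\{1,\frac{\sqrt{n\delta}}{(1+2s)^{1/4}}\Big\}. $$
\end{theorem}

\begin{proof}
Let $\xi$ be a standard exponential variable and $G$ an independent standard Gaussian variable. For $t\in(0,1]$, put
$$ \xi'=1+\frac{\xi-1+tG}{\sqrt{1+t^2}}. $$
Both $\xi$ and $\xi'$ are log-concave, with mean and variance equal to $1$. Since $\sqrt{1+t^2}-1\le t/2$,
\begin{equation}\label{neg}
\P(\xi'<0)\ge\P(\xi<t/2)\,\P(G<-1)\ge ct.
\end{equation}
If $g$ is $1$-Lipschitz, then $k(y)=\E[g(\xi+y)]$ is $1$-Lipschitz and satisfies $k'=k-g$. So $k'$ is $2$-Lipschitz, and $|\E[k(tG)]-k(0)|\le t^2$. By Kantorovich duality, $W_1(\xi,\xi+tG)\le t^2$. Also $\E|\xi+tG-\xi'|\le\sqrt{1+t^2}-1\le t^2$. Hence $W_1(\xi,\xi')\le2t^2$.

Let $Z$ and $Z'$ consist of $n$ independent copies of $\xi$ and of $\xi'$ respectively, coupled so that $\E|Z-Z'|\le2nt^2$. Let $S$ be independent of them, with the Gamma density $u^{r-1}e^{-u}/\Gamma(r)$. Then
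$$ \E[S^{-1}]=\frac1{r-1},\qquad\E[S^{-2}]=\frac1{(r-1)(r-2)}. $$
By Lemma \ref{ratio}, $Z/S$ and $Z'/S$ are $s$-concave. They have the same mean and the same covariance matrix, and the latter is at least $\E[S^{-2}]I_n$. A single invertible affine map, with Lipschitz constant at most $\sqrt{(r-1)(r-2)}$, therefore makes both isotropic. Let $\mu,\nu$ be the resulting laws. We have
$$ W_1(\mu,\nu)\le2nt^2\sqrt{\frac{r-2}{r-1}}\le3nt^2\sqrt{1+2s}. $$
The vector $Z/S$ lies in the positive orthant, so \eqref{neg} gives
$$ d_{TV}(\mu,\nu)\ge1-(1-ct)^n\ge c'\min\{1,nt\}, $$
with $c'>0$ universal. Take $t^2=\min\{1,\delta/(3n\sqrt{1+2s})\}$.
\end{proof}

We turn to Wasserstein distances. The upper bounds use the truncation scheme of \cite{MM}, \cite{MP}. The gain comes from integrating the tail bound of Lemma \ref{tail} directly.

\begin{theorem}\label{wass}
Let $s\in(-\frac12,0)$, let $\mu,\nu$ be isotropic $s$-concave measures on $\R^n$, and set $R=\max\{\sqrt n,1/|s|\}$. Then
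$$ W_1(\mu,\nu)\le CR\,d_{BL}(\mu,\nu)^{1-|s|}. $$
Moreover, for $1\le p<q<1/|s|$,
$$ W_q(\mu,\nu)\le\frac{C\,R^{1-\vartheta}}{(1-q|s|)^{1/q}}\,W_p(\mu,\nu)^{\vartheta},\qquad\vartheta=\frac{p(1-q|s|)}{q(1-p|s|)}. $$
\end{theorem}

\begin{proof}
Assume $\mu\ne\nu$, and let $(X,Y)$ be a coupling. By Lemma \ref{tail}, there is $A$ with $2\le A\le CR$ such that $\P(|X|+|Y|>t)\le(A/t)^r$ for all $t>0$.

Truncating a $1$-Lipschitz function that vanishes at the origin at the levels $\pm u$, $u\ge1$, we get
$$ W_1\le u\,d_{BL}+\E[(|X|-u)_+]+\E[(|Y|-u)_+]\le u\,d_{BL}+2u(A/u)^r. $$
The choice $u=A\,d_{BL}^{-1/r}\ge1$ proves the first claim.

Now let the coupling be optimal for $W_p$. For every $u>0$,
$$ W_q^q\le\E[\min\{|X-Y|,u\}^q]+\int_u^\infty qt^{q-1}\Big(\frac At\Big)^rdt\le u^{q-p}W_p^p+\frac q{r-q}A^ru^{q-r}. $$
For $u^{r-p}=A^r/W_p^p$, the right-hand side equals $\frac r{r-q}(A^{1-\vartheta}W_p^\vartheta)^q$.
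\end{proof}

\begin{prop}\label{wass-sharp}
Fix $s\in(-\frac12,0)$ and $1\le p\le q<r$. For all $n\ge1$ and $\tau\in(0,\frac14)$, there are isotropic $s$-concave measures $\mu,\nu$ on $\R^n$ such that
$$ d_{BL}(\mu,\nu)\lesssim\tau^r,\qquad W_p(\mu,\nu)\lesssim\sqrt n\,\tau^{r/p-1},\qquad W_q(\mu,\nu)\gtrsim\sqrt n\,\tau^{r/q-1}, $$
with implied constants depending only on $s,p,q$.
\end{prop}

\begin{proof}
Choose $j\in(r,r+1)$ such that $k=1+j(1-1/q)$ is different from $2$. Note that $1\le k<j$. Choose a smooth function $\chi$, compactly supported in $(1,2)$, with
$$ \int u^{r-1}\chi(u)\,du=\int u^{r-3}\chi(u)\,du=0,\qquad\int u^{r-1-k}\chi(u)\,du\ne0. $$
After multiplying $\chi$ by a small constant, the functions $\psi_\pm(u)=1-e^{-u}\pm\chi(u)$ are positive and concave on $(0,\infty)$.

Let $S_\pm$ have density proportional to $t^{r-1}\psi_\pm(t/\tau)$ on $(0,1)$. The two normalizing constants agree and are of order $1$, and the same holds for $\E[S_\pm^{-2}]$. Let $G\sim\gamma_n$ be independent of $S_\pm$, and put $X_\pm=G/S_\pm$. These vectors are $s$-concave by Lemma \ref{ratio}. A common dilation of order $1$ makes them isotropic, so it suffices to estimate the distances between their laws.

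We can couple $S_+$ and $S_-$ so that they coincide except on an event of probability $\lesssim\tau^r$, on which both lie in $(\tau,2\tau)$. This gives the two upper bounds. Next,
$$ \big|\E[|X_+|^k]-\E[|X_-|^k]\big|\gtrsim n^{k/2}\tau^{r-k},\qquad\E[|X_\pm|^j]\lesssim n^{j/2}\tau^{r-j}. $$
Apply $\big||x|^k-|y|^k\big|\le k|x-y|(|x|^{k-1}+|y|^{k-1})$ and H\"older's inequality to an optimal coupling for $W_q$. We obtain
$$ n^{k/2}\tau^{r-k}\lesssim W_q\,\big(n^{j/2}\tau^{r-j}\big)^{1-1/q}, $$
which is the lower bound.
\end{proof}

\begin{remark}
For $p=q=1$ these examples satisfy $W_1\gtrsim\sqrt n\,d_{BL}^{1-|s|}$. For $p<q$ they satisfy $W_q\gtrsim(\sqrt n)^{1-\vartheta}W_p^\vartheta$, since $\vartheta=(r/q-1)/(r/p-1)$. As $\tau$ can be arbitrarily small, neither exponent in Theorem \ref{wass} can be increased. With these exponents, the powers of $n$ cannot be decreased. We do not claim that the dependence of the constants on $s$ is optimal.
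\end{remark}

We finally consider relative entropy. Instead of bounding the likelihood ratio through $\|f\|_\infty$, as in \cite{MM}, \cite{MP}, we localize to dimension one. Let $H(u)=u\log u-u+1$ for $u\ge0$. Then
\begin{equation}\label{H}
0\le H(u)\le(u-1)^2,\qquad H(u)\le|u-1|+u\log_+u.
\end{equation}
Fix $r\in(2,3]$. A pair $(g,w)$ of positive integrable functions on a bounded open interval $I$, extended by zero, is called \emph{admissible} if the following two conditions hold.
\begin{itemize}
\item The function $g$ is a probability density of the form $e^{-U}\ell^k$, where $U$ is a convex polynomial of degree at most $2$, $\ell$ is affine and positive on $I$, and $k\ge0$.
\item The function $w^{-1/(r+1)}$ is convex on $I$.
\end{itemize}
Admissibility is preserved by affine changes of variable. It is also preserved if we restrict both functions to a subinterval $J$ and divide them by $\int_Jg$.

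\begin{lemma}\label{overlap}
Let $(g,w)$ be admissible, with $\int\min\{g,w\}\ge\eta\int(g+w)$ for some $\eta>0$. Then
$$ \|w\|_\infty\le C_\eta\|g\|_\infty,\qquad\int_Iw\log_+\frac wg\le\frac{C_\eta}{r-2}. $$
\end{lemma}

\begin{proof}
The hypothesis gives $\eta\le\int w\le1/\eta$. Since $g$ is log-concave, Lemma \ref{envelope} applies to both functions. After an affine change of variable we have $\|g\|_\infty=1$ and, with $B=\|w\|_\infty$,
$$ g(x)\le C(1+|x|)^{-3},\qquad w(x)\le C_\eta B(1+B|x-b|)^{-r-1}. $$
Choose $T=T(\eta)$ so that $g$ has mass at most $\eta/4$ outside $[-T,T]$, and $w$ has mass at most $\eta/4$ outside $[b-T/B,b+T/B]$. The integral of $\min\{g,w\}$ over the intersection of these intervals is at least $\eta/2$. So the intervals meet, and $\eta/2\le2T\min\{B,1/B\}$. Thus $B$, $1/B$ and $|b|$ are at most $C_\eta$, and
$$ w(x)\le C_\eta(1+|x|)^{-r-1}. $$
This proves the first claim. With $\Psi=-\log g\ge0$, it also reduces the second claim to
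\begin{equation}\label{Psi}
\int_I\Psi(x)(1+|x|)^{-r-1}dx\le\frac C{r-2}.
\end{equation}

Choose a universal $T_0$ with $\int_{|x|>T_0}g\le\frac14$. The interval $\{x\in[-T_0,T_0]:g(x)\ge1/(8T_0)\}$ has $g$-mass at least $\frac12$, hence length at least $\frac12$. Let $x_0$ be its midpoint. Then $|x_0|\le C$ and $0\le\Psi\le C$ on $[x_0-\frac15,x_0+\frac15]$, so $|\Psi'(x_0)|\le C$ by convexity. The form of $g$ gives, for $x_0+t\in I$,
$$ \Psi(x_0+t)=\Psi(x_0)+\Psi'(x_0)t+at^2+k\,\omega(\beta t),\qquad\omega(z)=z-\log(1+z), $$
where $a\ge0$, $\beta=\ell'(x_0)/\ell(x_0)$ and $\beta t>-1$. Add these identities for $t=\pm\frac15$ and use $\omega(z)+\omega(-z)\ge z^2$. This yields $a+k\beta^2\le C$. Since $\omega(z)\le z^2$ for $z\ge-\frac12$,
$$ \Psi(x_0+t)\le C(1+t^2)+k\,\omega(\beta t)\,1_{\{-1<\beta t<-1/2\}}. $$
The first term contributes at most $C/(r-2)$ to \eqref{Psi}. Where the second term is nonzero, $(1+|x_0+t|)^{-r-1}\le C|t|^{-3}\le C|\beta|^3$. Its contribution is therefore at most $Ck\beta^2\int_{-1}^{-1/2}\omega(z)\,dz\le C$.
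\end{proof}

Applying this estimate to the tails of $g$ makes it linear in the $L^1$ distance.

\begin{lemma}\label{needle}
Let $(g,w)$ be admissible, with $\int|g-w|\le\frac\eps2\int(g+w)$, where $0<\eps\le2-\delta$ and $\delta>0$. Then
$$ \int_IH(w/g)\,g\le\frac{C_\delta\,\eps}{r-2}. $$
\end{lemma}

\begin{proof}
We have $1\ge\int\min\{g,w\}\ge\frac\delta4\int(g+w)$. Hence $\Delta=\int|g-w|\le2\eps/\delta$, and it suffices to prove the bound with $\Delta$ in place of $\eps$. If $\Delta\ge\frac14$, it follows from \eqref{H} and Lemma \ref{overlap}. So let $0<\Delta<\frac14$.

Let $m$ be the median of $g$, and define $x_1>m$ by $\int_{x_1}^\infty g=2\Delta$. For $x\in[m,x_1]$, restrict the pair to $I\cap(x,\infty)$ and divide it by $\int_x^\infty g\ge2\Delta$. The new functions are at $L^1$ distance at most $\frac12$, so Lemma \ref{overlap} applies to them with $\eta=\frac14$. Its first conclusion and the continuity of $w$ give
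$$ w(x)\le C\sup_{y>x}g(y)\le2Cg(x). $$
For the last inequality, note that the distribution function $F$ of $g$ is log-concave, so $g/F$ is non-increasing, and that $F(x)\ge\frac12$. By \eqref{H}, we deduce that $\int_m^{x_1}H(w/g)\,g\le C\Delta$.

The second conclusion of Lemma \ref{overlap}, with $x=x_1$, gives
$$ \int_{I\cap(x_1,\infty)}H(w/g)\,g\le\Delta+2\Delta\,\frac C{r-2}. $$
The part of $I$ to the left of $m$ is handled symmetrically.
\end{proof}

\begin{theorem}\label{ent}
Let $s\in(-\frac12,0)$ and $\delta\in(0,2)$. Let $\mu$ be an $s$-concave probability measure on $\R^n$, not necessarily isotropic, with $d_{TV}(\mu,\gamma_n)\le2-\delta$. Then
$$ D(\mu\|\gamma_n)\le\frac{C_\delta}{1+2s}\,d_{TV}(\mu,\gamma_n), $$
where $C_\delta$ depends only on $\delta$.
\end{theorem}

\begin{proof}
Assume $r\in(2,3]$. Since $\mu$ is not singular, it has a density $f$ of the form \eqref{borell}. Let $\phi$ be the density of $\gamma_n$, so that $D(\mu\|\gamma_n)=\int H(f/\phi)\,\phi$. Fix $\eps\in(0,2-\delta/2]$, and let $K$ be the constant of Lemma \ref{needle} for $\delta/2$. It is enough to show that
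\begin{equation}\label{imp}
d_{TV}(\mu,\gamma_n)<\eps\quad\Longrightarrow\quad D(\mu\|\gamma_n)\le\frac{K\eps}{r-2}.
\end{equation}

Suppose first that $V$ is finite everywhere. The functions
$$ F_1=\frac\eps2(f+\phi)-|f-\phi|,\qquad F_2=H(f/\phi)\,\phi-\frac{K\eps}{r-2}\,\phi $$
are continuous. They are integrable because $f$ is bounded and has a finite second moment. If \eqref{imp} fails, both have positive integral, and Lemma \ref{local} provides a segment $(x_t)$ and a function $\ell$. On $(0,1)$, set
$$ g(t)=\kappa\,\phi(x_t)\,\ell(t)^{n-1},\qquad w(t)=\kappa\,f(x_t)\,\ell(t)^{n-1}, $$
with $\kappa$ chosen so that $\int g=1$. Up to a constant factor,
$$ w(t)^{-\frac1{r+1}}=\ell(t)\Big(\frac{V(x_t)}{\ell(t)}\Big)^{\frac{n+r}{r+1}}. $$
This function is convex, since for $\alpha\ge1$ the map $(v,l)\mapsto l(v/l)^\alpha$ is convex on $(0,\infty)^2$ and increasing in $v$. So $(g,w)$ is admissible, and the two inequalities of Lemma \ref{local} contradict Lemma \ref{needle}.

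For general $V$, let $V_j(x)=\inf_y\{V(y)+j|x-y|\}$. These finite convex functions increase to $V$. If $V\ge a(1+|x|)$, then $V_j\ge a(1+|x|)$ for $j\ge a$. The probability densities proportional to $V_j^{-(n+r)}$ thus converge to $f$ pointwise and in $L^1$. Since $H\ge0$, Fatou's lemma transfers \eqref{imp} from these densities to $f$.
\end{proof}

\begin{remark}
The linear rate in Theorem \ref{ent} is optimal. Indeed, $\gamma_n$ conditioned on a half-space of measure $1-\eps$ has $d_{TV}=2\eps$ and $D\ge\eps$. The order $(1+2s)^{-1}$ of the constant is also optimal, for small fixed $\delta$. The densities $\frac r2(1+|x|)^{-r-1}$ on $\R$, $r\in(2,3]$, satisfy $d_{TV}\le2-c$, while their second moments force $D\ge c/(r-2)-C$.
\end{remark}

For isotropic measures, the restriction on $d_{TV}$ can be dropped at the price of a factor $n$. The uniform measure on a cube shows that this factor is necessary. The link between slicing and entropy used below is due to Bobkov and Madiman \cite{BM}.

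\begin{theorem}\label{ent-iso}
Let $s\in(-\frac12,0)$, and let $\mu$ be an isotropic $s$-concave measure on $\R^n$. Then
$$ D(\mu\|\gamma_n)\le C\Big(\frac1{1+2s}+n\log\frac e{1+2s}\Big)\,d_{TV}(\mu,\gamma_n). $$
\end{theorem}

\begin{proof}
By Theorem \ref{ent}, we may assume $d_{TV}(\mu,\gamma_n)\ge1$. Let $X\sim\mu$ and $M=M(\mu)$, and let $h$ denote differential entropy. Then $D(\mu\|\gamma_n)=\frac n2\log(2\pi e)-h(X)$. In view of Lemma \ref{marginal}, it suffices to prove
\begin{equation}\label{hX}
h(X)\ge-n\log M-Cn.
\end{equation}

Assume $r\in(2,3]$, and take $V$ from \eqref{borell}. Let $N$ be a Gamma variable of shape $n+r$, independent of $X$. Put $S=N/V(X)$ and $Y=(SX,S)\in\R^{n+1}$. The density of $Y$ at $(y,t)$, $t>0$, is proportional to $t^{r-1}e^{-tV(y/t)}$, so $Y$ is log-concave. Multiply $S$, and hence $Y$, by a constant so that $\E[S]=1$. By \eqref{kpb} we have $\E[S^2]\le2$, and the Paley--Zygmund inequality gives $\P(S\ge\frac12)\ge\frac18$.

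For $\theta\in S^{n-1}$ and $a\in\R$, we have $\P(|\langle X,\theta\rangle-a|\le\frac1{32M})\le\frac1{16}$. Therefore
$$ \E[S^2(\langle X,\theta\rangle-a)^2]\ge c/M^2. $$
This says that in the matrix $A=\E[YY^T]$, the Schur complement of the entry $\E[S^2]\ge1$ is at least $cM^{-2}I_n$. Hence $\det A\ge(c/M^2)^n$.

Let $\Sigma$ be the covariance matrix of $Y$. Every linear functional $\Lambda$ of $Y$ is $N$ times a function of $X$, so
$$ \Var(\Lambda)\ge\E[\Var(\Lambda\mid X)]=\frac{\E[\Lambda^2]}{n+r+1}. $$
All eigenvalues of $A^{-1/2}\Sigma A^{-1/2}$ are thus at least $1/(n+4)$. Moreover $n$ of them equal $1$, because $A-\Sigma$ has rank one. So $\det\Sigma\ge\det A/(n+4)$, and Lemma \ref{slicing} gives $h(Y)\ge-n\log M-Cn$. Finally, since $S>0$ and $\E[S]=1$,
$$ h(Y)=h(X,S)+n\,\E[\log S]\le h(X)+h(S)\le h(X)+1. $$
This proves \eqref{hX}.
\end{proof}

\end{document}
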